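# On the absence of coexistence of cooperators, defectors and conditional cooperators in large groups: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Grujić, Cuesta and Sánchez [J. Theor. Biol. **300**, 299 (2012)] found that mostly cooperators, mostly defectors and moody conditional cooperators cannot coexist under the replicator dynamics when they play the iterated Prisoner's Dilemma in infinitely large groups. We give a short, self-contained proof of this result and of the accompanying classification of phase portraits. As in the original model, all action probabilities lie strictly between 0 and 1. One bound on the chords of a convex function yields both the limiting payoffs and their ordering, with no transition matrix to compute and no quadratic equation to solve. There is never an interior rest point in the limit. Apart from two borderline cases, in which a whole edge is at rest, the corners are the only rest points and there are exactly three phase portraits. Outside those two cases the same portrait also holds for all sufficiently large finite groups.

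## 1. Introduction

Reciprocity can sustain cooperation between two individuals (Trivers, 1971), but it becomes less effective as groups grow (Boyd and Richerson, 1988). Experiments indicate what form it takes in humans. Grujić et al. (2010) observed that some subjects of a spatial Prisoner's Dilemma nearly always cooperated, others nearly always defected, and the rest responded both to their neighbors and to their own last action. The latter were called moody conditional cooperators.

Grujić, Cuesta and Sánchez (2012), hereafter GCS, asked whether the replicator dynamics can maintain such a mixture. They found numerical examples for groups of $n=2$, $3$ and $4$ players. Their main analytical result, which is our subject, is that for $n\to\infty$ there is no interior rest point and the dynamics has one of three phase portraits. To derive it they write down the transition probabilities of a Markov chain, compute one-step means and variances, and infer that the steady state concentrates at a root of a quadratic equation. They then choose a root and work with the resulting radicals on the edges and at one corner of the simplex.

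The same kind of mean-field equation was studied by Gracia-Lázaro et al. (2012), who noticed that it becomes linear in the population fractions once the level of cooperation is prescribed. Passing rigorously from a chain to such an equation takes more than small one-step variances, since the limiting map could, for instance, have periodic orbits. General results are available when the map is known to have a global attractor (see Gast et al., 2018, and references therein), but we will not need them.

Here we replace these steps by a single inequality. The mean response of the conditional cooperators is a convex function, and its chords through the fixed point have slopes of modulus less than one. This is the picture familiar from the extinction problem for branching processes (Harris, 1963). It implies that the steady state concentrates at the fixed point. It also lets us compare the fixed point with any number by evaluating the function at that number, so that one substitution settles a whole edge of the simplex. The model, the limiting payoffs, the factorization of their differences and the three portraits are due to GCS. The shorter route also shows that their classification must exclude two borderline cases, and that otherwise it extends to sufficiently large finite groups.

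Section 2 describes the model and its assumptions. Section 3 contains the whole proof and ends with the precise statement, which we discuss in Section 4. A reader who only wants the absence of interior points in the limit may go from Section 2 to the Appendix, where it is proved independently, without determining the steady state at all.

## 2. The game and its payoffs

Groups of $n\ge2$ players are drawn at random from an infinite population and play infinitely many rounds. In each round every player cooperates or defects, and this action is used against all $n-1$ opponents in a Prisoner's Dilemma with payoffs $T>R>P\ge S$. Given the past, players choose their actions independently, following one of three strategies.

- A mostly cooperator (C) cooperates with probability $p$.
- A mostly defector (D) cooperates with probability $1-p$.
- A moody conditional cooperator (X) cooperates with probability $q$ after defecting. After cooperating she does so with probability $p_C(y)=(1-y)p_0+yp_1$, where $y$ is the fraction of her opponents who have just cooperated.

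We assume throughout that

$$
\tfrac12<p<1,\qquad 0<q<1,\qquad 0<p_0\le p_1<1. \tag{1}
$$

The further condition $p_0>q$ used by GCS is not required.

Write $a=1$ if a player cooperates and $a=0$ otherwise. If a fraction $y$ of her opponents cooperate, her payoff per opponent is

$$
u(a,y)=P+(T-P)y-a\,c(y),\qquad c(y)=(T-R)y+(P-S)(1-y). \tag{2}
$$

The cost of cooperating, $c(y)$, is positive for $0<y\le1$.

In each group the actions form a finite Markov chain with positive transition probabilities, so there is a unique steady state. Let $x=(x_{\rm C},x_{\rm D},x_{\rm X})$ be the population fractions. Take a focal player of type $i$, draw her opponents independently from $x$, and let the group play in its steady state. Her mean payoff is $W_i^{(n)}(x)=\mathrm E\,u(a,y)$. We study the replicator dynamics

$$
\dot x_i=x_i\Big[W_i(x)-\sum_j x_jW_j(x)\Big], \tag{3}
$$

where $W_i=\lim_{n\to\infty}W_i^{(n)}$; the existence of this limit is part of the proof. For groups of size $n$ one uses $W_i^{(n)}$ instead. A point is at rest exactly when all strategies present in it earn the same payoff.

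## 3. Infinitely large groups

### 3.1. The response function

Suppose that a fraction $s\in[0,1]$ of the X players of a large group cooperate. The overall level of cooperation, and the value of $s$ in the next round, should then be close to

$$
K_x(s)=px_{\rm C}+(1-p)x_{\rm D}+sx_{\rm X},\qquad
F_x(s)=q(1-s)+s\,p_C\big(K_x(s)\big),
$$

respectively. The polynomial $F_x$ is convex, because its coefficient of $s^2$ is $(p_1-p_0)x_{\rm X}\ge0$. Since $F_x(0)=q>0$ and $F_x(1)\le p_1<1$, it has a fixed point $r\in(0,1)$.

Write $F_x(s)-r=\lambda(s)(s-r)$, with $\lambda(r)=F_x'(r)$. By convexity the slope $\lambda(s)$ lies between that of the tangent at $0$ and that of the chord from $r$ to $1$:

$$
-q\le F_x'(0)\le\lambda(s)\le\frac{F_x(1)-r}{1-r}\le\frac{p_1-r}{1-r}\le p_1. \tag{4}
$$

Put $\theta=\max(q,p_1)<1$, and note that $F_x(s)-s=[1-\lambda(s)](r-s)$. For all $s\in[0,1]$ we obtain

$$
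|F_x(s)-r|\le\theta\,|s-r|, \tag{5}
$$

$$
\operatorname{sgn}(r-s)=\operatorname{sgn}\big(F_x(s)-s\big). \tag{6}
$$

In particular the fixed point is unique. It depends smoothly on $x$ by the implicit function theorem, as $F_x'(r)<1$. We set

$$
r_{\rm C}=p,\qquad r_{\rm D}=1-p,\qquad r_{\rm X}=r,\qquad \kappa=K_x(r)>0.
$$

### 3.2. Payoff computation

Write $A\approx B$ if $\mathrm E|A-B|=O(n^{-1/2})$ uniformly in $x$. A sum of at most $n$ independent indicators, divided by $n$, has variance at most $1/(4n)$ and is therefore $\approx$ its mean. The same holds for conditionally independent indicators and their conditional mean.

Consider the random group of the focal player in its steady state. Let $m$ be the fraction of its members who are of type X, and $Y$ the fraction who cooperate in the current round. Let $s$ and $s'$ be the fractions of its X players who cooperate in the current and the next round (both zero if $m=0$). Every player sees among her opponents a fraction of cooperation within $1/n$ of $Y$.

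The opponents' types are independent, and so are the actions of the C and D players. Hence $m\approx x_{\rm X}$ and $Y-ms\approx px_{\rm C}+(1-p)x_{\rm D}$, which gives $Y\approx K_x(s)$. Given the types and the current round, the next actions are independent, so

$$
x_{\rm X}s'\approx ms'\approx m\big[q(1-s)+s\,p_C(Y)\big]\approx x_{\rm X}F_x(s).
$$

But $s$ and $s'$ have the same distribution. Therefore, by (5),

$$
x_{\rm X}\,\mathrm E|s-r|=x_{\rm X}\,\mathrm E|s'-r|\le\theta\,x_{\rm X}\,\mathrm E|s-r|+O(n^{-1/2}).
$$

Since $\theta<1$, it follows that $x_{\rm X}s\approx x_{\rm X}r$. Thus the focal player faces a level of cooperation $y\approx K_x(s)\approx\kappa$, whatever her type.

If her type $i$ is C or D, her action satisfies $\mathrm E\,a=r_i$. If it is X, stationarity gives $\mathrm E\,a\approx q(1-\mathrm E\,a)+p_C(\kappa)\,\mathrm E\,a$. Hence $\mathrm E\,a\approx q/[1+q-p_C(\kappa)]$, the denominator being at least $q$, and this quotient equals $r$ because $F_x(r)=r$. In all three cases (2) yields

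$$
W_i^{(n)}(x)=W_i(x)+O(n^{-1/2}),\qquad W_i(x)=u(r_i,\kappa), \tag{7}
$$

uniformly on the simplex.

### 3.3. Replicator dynamics

By (2) and (7), whoever cooperates less earns more:

$$
W_i-W_j=c(\kappa)\,(r_j-r_i).
$$

In particular,

$$
W_{\rm D}>W_{\rm C}\quad\text{on the whole simplex}, \tag{8}
$$

so there is no interior rest point and the corner C is unstable.

At the corner X the response function is $G(s)=q(1-s)+s\,p_C(s)$. Call its fixed point $\rho$. Anywhere on the edge joining X to $i\in\{\mathrm C,\mathrm D\}$ we have $K_x(r_i)=r_i$, and hence $F_x(r_i)=G(r_i)$. Applying (6) first to $F_x$ and then to $G$,

$$
\operatorname{sgn}(r_{\rm X}-r_i)=\operatorname{sgn}\big(G(r_i)-r_i\big)=\operatorname{sgn}(\rho-r_i).
$$

So if $(\rho_{\rm C},\rho_{\rm D},\rho_{\rm X})=(p,1-p,\rho)$ denotes the levels of cooperation of the three homogeneous populations, then for every pair of strategies

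$$
\operatorname{sgn}(W_i-W_j)=\operatorname{sgn}(\rho_j-\rho_i)\quad\text{on the closed edge joining } i \text{ and } j. \tag{9}
$$

Each edge therefore flows towards its less cooperative end, or is entirely at rest if its ends tie. The eigenvalues of (3) at the corner $j$ are the values there of $W_i-W_j$, $i\ne j$. In the absence of ties, then, the least cooperative corner is an attractor, the most cooperative is a repellor, and the third is a saddle.

The interior orbits follow from the usual identity $\frac{d}{dt}\log(x_i/x_j)=W_i-W_j$ (Hofbauer and Sigmund, 1998). By (8) and compactness, $x_{\rm C}/x_{\rm D}\to0$, so every interior orbit approaches the D–X edge. If $\rho\ne1-p$, then by (9) and continuity $W_{\rm D}-W_{\rm X}$ is bounded away from zero near that edge, with the sign of $\rho-(1-p)$. The orbit thus converges to D if this sign is positive, and to X if it is negative.

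Finally, (8) is a strict inequality between continuous functions on a compact set, and so are the relations (9) when there are no ties. By (7) these inequalities hold for $W^{(n)}$ once $n$ is large, and so do the conclusions we drew from them.

### 3.4. Summary of results

We have proved the following.

**Theorem.** *Assume $T>R>P\ge S$ and (1), and let $\rho$ be the unique solution in $(0,1)$ of $\rho=q(1-\rho)+\rho\,p_C(\rho)$. As $n\to\infty$ the payoffs converge uniformly to those in (7). The limiting replicator dynamics has no interior rest point, and the corner C is unstable.*

*If $\rho\notin\{p,1-p\}$, the corners are the only rest points, every interior orbit converges to the attractor, and the phase portrait is the following.*

| Portrait | Condition | Attractor | Saddle | Repellor |
|---|---|---|---|---|
| (a) | $\rho>p$ | D | C | X |
| (b) | $1-p<\rho<p$ | D | X | C |
| (c) | $\rho<1-p$ | X | D | C |

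*If $\rho=p$ (respectively $\rho=1-p$), the rest points are the corners and all points of the C–X (respectively D–X) edge.*

*For all $n$ above a threshold that depends on the parameters, the dynamics for groups of size $n$ has no interior rest point either. If $\rho\notin\{p,1-p\}$, it also has the same rest points and portrait as the limit.*

## 4. Discussion

The theorem contains the large-group results of GCS, whose equations we cite by their numbers in the arXiv version. Their closed form (27) is the root of $F_x(s)=s$ in $(0,1)$. Their inequalities (37) and (38) read $\rho>p$ and $\rho>1-p$, which by (6) are simply $G(p)>p$ and $G(1-p)>1-p$. Their necessary condition for portrait (a) takes one more substitution: $\rho>\frac12$ is equivalent to $G(\frac12)>\frac12$, that is, to

$$
q+\frac{p_0+p_1}{2}>1.
$$

All three portraits occur. Indeed, $\rho=G(\rho)$ is a weighted average of $q$, $p_0$ and $p_1$, so it suffices to choose these three numbers in the desired interval.

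The two borderline cases are a small correction to the original statement, which excludes mixed rest points on the edges altogether. Ties do occur within the original range $q<p_0<p_1$. For example, $p=\frac34$, $q=\frac16$, $p_0=\frac25$ and $p_1=\frac45$ give $G(\frac14)=\frac14$, so in the limit every mixture of D and X is at rest.

Our argument concerns large groups only. It does not address the numerical examples of coexistence for $n\le4$, and it does not show that interior points are already absent at $n=5$, as the computations of GCS suggest.

## Appendix. Interior points without computing the steady state

The absence of interior points in the limit has an even simpler cause. A D player earns more than a C player in the same group, and for large $n$ the two types find themselves in almost the same groups. This is the classical reasoning for randomly formed trait groups (Wilson, 1975; see also Fletcher and Doebeli, 2009), applied here to the iterated game.

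Let $n\ge3$ and $\varepsilon=\min(1-p,q,p_0)$, so that everybody always cooperates with probability at least $\varepsilon$. In a given group, let $n_i$ be the number of players of type $i$ and $w_i$ their steady-state payoff, with $w_i=0$ if $n_i=0$. Suppose the group contains a C player and a D player. Each of the two acts independently of all other actions in the same round. If $\mu\ge\varepsilon$ is the mean level of cooperation of the other $n-2$ players, (2) gives

$$
w_{\rm D}-w_{\rm C}=(2p-1)\,\frac{T-S+(n-2)\,c(\mu)}{n-1}\ \ge\ \delta:=(2p-1)(T-R)\,\varepsilon>0.
$$

Now fix an interior point $x$ and draw all $n$ members of the group independently from $x$. Prescribing instead that one given member has type $i$ multiplies the multinomial probability of each composition by $n_i/(nx_i)$. This factor tends to $1$ in mean and the payoffs are bounded, so

$$
W_i^{(n)}(x)=\mathrm E\Big[\frac{n_i}{nx_i}\,w_i\Big]=\mathrm E\,w_i+o(1).
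$$

Both C and D are present with probability tending to $1$. Hence

$$
\liminf_{n\to\infty}\big[W_{\rm D}^{(n)}(x)-W_{\rm C}^{(n)}(x)\big]\ge\delta,
$$

and $x$ cannot be a rest point in the limit.
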